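\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,enumitem}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\Cont}{\mathrm{Cont}(D,\rho)}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Almost sure contraction beyond Euclidean norms. Optimality of the parallel coupling.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a diffusion on $\R^d$ with a constant, possibly singular, diffusion matrix, Monmarché proved that it is equivalent for a Euclidean norm to be contracted by the drift, by the parallel coupling, or in the Wasserstein sense. We extend this theorem to all continuous length distances whose balls grow sublinearly at infinity. No smoothness is required and the growth condition is sharp. A $\W_\infty$ contraction forces the distance to be invariant under translations in the directions of the noise, and it is always achieved by the parallel coupling. For a controllable process the distance has to be a norm. We also prove that, at any fixed time, no co-adapted coupling has a smaller almost sure Lipschitz constant than the parallel one. This characterises almost sure contraction with an arbitrary prefactor, and gives its exact friction thresholds for the kinetic Langevin diffusion.
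\end{abstract}

\section{Introduction}

\subsection{Contraction of a Euclidean norm}

Let $(P_t)_{t\ge0}$ be the semigroup of the diffusion on $\R^d$ given by
\begin{equation}\label{eq:sde}
\dd Z_t \ = \ b(Z_t)\dd t+\Sigma\,\dd B_t\,,
\end{equation}
where $B$ is a standard Brownian motion and $\Sigma$ is a constant matrix. Two solutions driven by the same $B$ form the \emph{parallel coupling}. The noise cancels in their difference. Hence, if the drift contracts a norm, so does the parallel coupling, almost surely, and $P_t$ contracts all the associated Wasserstein distances $\W_p$.

For the heat semigroup of a Riemannian manifold, von Renesse and Sturm \cite{vRS} showed that the contractions of the distances $\W_p$, $p\in[1,\infty]$, are all equivalent to a lower bound on the Ricci curvature. Monmarché \cite[Theorem 1]{M1} obtained a counterpart for \eqref{eq:sde} that needs neither reversibility nor hypoellipticity. Let $b$ be smooth with bounded derivatives, with Jacobian matrix $J_b$, and let $\|z\|_M=\sqrt{z\cdot Mz}$ be a Euclidean norm. Then $MJ_b\le-\rho M$ holds if and only if the parallel coupling contracts $\|\cdot\|_M$ at rate $\rho$, if and only if $P_t$ contracts one of the associated distances $\W_p$ at rate $\rho$, if and only if one of the dual gradient estimates holds.

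\subsection{A motivating example}

Consider the kinetic Langevin diffusion on $\R^n\times\R^n$,
\begin{equation}\label{eq:langevin}
\dd X_t=V_t\dd t\,,\qquad \dd V_t=-\na U(X_t)\dd t-\gamma V_t\dd t+\sqrt{2\gamma}\,\dd B_t\,,
\end{equation}
with $0<\lambda I_n\le\na^2U\le\Lambda I_n$. By \cite[Proposition 4]{M1}, every such potential gives a contraction of some Euclidean norm if and only if $\gamma>\sqrt\Lambda-\sqrt\lambda$. Below this threshold, only the Euclidean norms are ruled out. One could still hope for an almost sure contraction in a well-chosen distance, along a well-chosen coupling. In Section~\ref{sec:langevin} we will see that the threshold can be lowered in this way for $n=1$, and cannot for $n\ge2$.

\subsection{Other distances and other couplings: general questions}

For finite $p$, the freedom to choose the distance and the coupling is very useful. Reflection couplings and concave modifications of the distance give $\W_1$ contractions for non-convex potentials \cite{Eberle,EGZ}, and state-dependent weights give $\W_p$ contractions at high diffusivity \cite{M2}. Sufficient conditions in Riemannian distances can be found in \cite{Wu}. Does this freedom help for $p=\infty$?

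The results closest to this question fix either the coupling or a smooth geometry. Koo, Lee and Shim \cite[Theorem 6]{KLS} characterise almost sure contraction in $\mathcal C^2$ Finsler metrics, also with multiplicative noise, but only for the parallel coupling. The study of large $p$ in \cite[Section 1.3]{M3} also concerns the parallel coupling. A $\W_\infty$ bound, in contrast, may be realised by any coupling. For smooth Riemannian metrics, it is known from the works of Wang \cite{Wang} and Veysseire \cite{Veysseire} that such bounds are tied to the diffusion matrix being a Killing tensor. This is the commutation property under which, as remarked in \cite{M1}, the $\Gamma$ calculus extends to manifolds. It does not imply that the parallel coupling contracts. Our conclusions are stronger, and they are of a global nature: they fail without a condition on the distance at infinity (Section~\ref{sec:examples}).

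\subsection{Main contributions and organization}

Our results are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} extends \cite[Theorem 1]{M1} from Euclidean norms to continuous length distances, under a sharp growth condition, for any Lipschitz drift and any constant $\Sigma$. For $p=\infty$, no compatibility between the distance and the noise is assumed: it is part of the conclusion.
\item Theorem~\ref{thm:optimal} shows that the parallel coupling has the best almost sure Lipschitz constant among all co-adapted couplings, at each fixed time. Corollary~\ref{cor:prefactor} then characterises almost sure contraction with a prefactor $C\ge1$. For a controllable process, it holds exactly when the drift contracts some norm.
\item Proposition~\ref{prop:langevin} gives the resulting friction thresholds for \eqref{eq:langevin}.
\end{itemize}
Section~\ref{sec:general} deals with the general equation \eqref{eq:sde}. The main theorem is stated and proven in Section~\ref{sec:main}, co-adapted couplings are treated in Section~\ref{sec:adapted}, and Section~\ref{sec:examples} tests the hypotheses on two examples. Section~\ref{sec:langevin} contains the application to the Langevin diffusion.

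\subsection*{Notations}

We write $|\cdot|$ for the standard Euclidean norm and its operator norm, and $\mathcal P(\R^d)$ for the set of probability measures on $\R^d$. For a lower semicontinuous (l.s.c.) function $c:\R^d\times\R^d\to[0,\infty]$ and $p\in[1,\infty]$, set
\[\W_{c,p}(\nu,\mu)=\inf_\pi\|c\|_{L^p(\pi)}\,,\]
where $\pi$ ranges over the couplings of $\nu$ and $\mu$. The infimum is attained. For a distance $D$ we set $|\na f|_D(x)=\limsup_{y\to x}|f(y)-f(x)|/D(x,y)$. We call $D$ a length distance if $D(x,y)$ is the infimum of the $D$-lengths of the paths from $x$ to $y$. We say that $D$ is a norm if $D(x,y)=\|x-y\|$ for some norm $\|\cdot\|$.

\section{Contraction of a general distance}\label{sec:general}

The only condition on \eqref{eq:sde} is the following.

\begin{assu}\label{assu:b}
The drift $b$ is $L$-Lipschitz for some $L\ge0$, and $\Sigma$ is constant.
\end{assu}

Let $E=\mathrm{Im}\,\Sigma$. For a locally bounded measurable $w:\R_+\to E$, let $\ph^w_t(x)$ solve
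\[\ph^w_t(x)=x+\int_0^tb(\ph^w_s(x))\dd s+w_t\,.\]
The solution of \eqref{eq:sde} is obtained for $w=\Sigma B$, and $\ph^0$ is the flow of $b$. A \emph{control} is a continuous $w$ with $w_0=0$. Gronwall's lemma gives
\begin{align}
|\ph^w_t(x)-\ph^{w'}_t(x)|&\le e^{Lt}\sup_{s\le t}|w_s-w'_s|\,,\label{eq:gr1}\\
|\ph^w_t(x)-\ph^w_t(y)-(x-y)|&\le(e^{Lt}-1)|x-y|\,.\label{eq:gr2}
\end{align}
We call the process \emph{controllable} if $\delta_0P_t$ has full support for all $t>0$. This is only assumed where stated.

\subsection{Main result}\label{sec:main}

\begin{assu}\label{assu:D}
$D$ is a length distance on $\R^d$, continuous on $\R^d\times\R^d$. There is a non-decreasing $\omega:\R_+\to\R_+$ with $\omega(s)/s\to0$ as $s\to\infty$ such that
\begin{equation}\label{eq:growth}
D(x,y)\le1\quad\Rightarrow\quad|x-y|\le\omega(|x|)D(x,y)\,.
\end{equation}
\end{assu}

This covers every length distance equivalent to the Euclidean one, however irregular. It also covers continuous Riemannian metrics $M(z)$ with $|M(z)^{-1}|=o(|z|^2)$, and sub-Riemannian distances defined by bracket-generating vector fields of sublinear growth.

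Such a distance induces the usual topology and its closed unit balls are compact, so it is complete. By the Hopf--Rinow theorem \cite[Section 2.5]{BBI}, all its closed balls are compact and any two points are joined by a minimising geodesic. On every compact set, $|x-y|$ is bounded by a multiple of $D(x,y)$.

A function $c$ on $\R^d\times\R^d$ is \emph{$E$-invariant} if $c(x+h,y+h)=c(x,y)$ for all $x,y\in\R^d$ and $h\in E$. For $\rho\in\R$, we consider the deterministic condition
\begin{equation}
\begin{gathered}
D\text{ is $E$-invariant, and}\\
\forall x,y\in\R^d,\ t\ge0,\qquad D(\ph^0_t(x),\ph^0_t(y))\le e^{-\rho t}D(x,y)\,.
\end{gathered}\tag{$\Cont$}
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{assu:b} and \ref{assu:D} hold. Let $\rho\in\R$, $p\in(1,\infty)$ and $1/p+1/q=1$. If $D$ is a norm, $p=1$ is also allowed. The six statements below are equivalent.
\begin{enumerate}[label=(\roman*)]
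\item $\Cont$ holds.
\item For all $x,y\in\R^d$, the parallel coupling started at $(x,y)$ almost surely satisfies
\[\forall t\ge0,\qquad D(Z_t,Z'_t)\le e^{-\rho t}D(x,y)\,.\]
\item $\W_{D,\infty}(\nu P_t,\mu P_t)\le e^{-\rho t}\W_{D,\infty}(\nu,\mu)$ for all $t\ge0$ and $\nu,\mu\in\mathcal P(\R^d)$.
\item $D$ is $E$-invariant, and $\W_{D,p}(\nu P_t,\mu P_t)\le e^{-\rho t}\W_{D,p}(\nu,\mu)$ for all $t\ge0$ and $\nu,\mu\in\mathcal P(\R^d)$.
\item $|\na P_tf|_D\le e^{-\rho t}P_t|\na f|_D$ for all $t\ge0$ and all bounded $D$-Lipschitz $f$.
\item $D$ is $E$-invariant, and $|\na P_tf|_D\le e^{-\rho t}(P_t|\na f|_D^q)^{1/q}$ for all $t\ge0$ and all bounded $D$-Lipschitz $f$. For $q=\infty$ the right hand side is $e^{-\rho t}\sup|\na f|_D$.
\end{enumerate}
If they hold and the process is controllable, then $D$ is a norm.
\end{thm}

\noindent\textbf{Remarks:}
\begin{itemize}
\item Norms are $E$-invariant. Taking $D(x,y)=\|x-y\|_M$ and $p=1$, we recover \cite[Theorem 1]{M1}.
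\item For $\mathcal C^2$ Finsler metrics and regular drifts, $(i)\Leftrightarrow(ii)$ is contained, in differential form, in \cite[Theorem 6]{KLS}. The main new implications are $(iii)\Rightarrow(iv)\Rightarrow(i)$, where nothing is known about the coupling and $D$ cannot be differentiated.
\item Invariance cannot be removed from $(iv)$, and $\omega(s)=o(s)$ cannot be weakened to $\omega(s)=O(s)$, see Section~\ref{sec:examples}. We do not know whether $p=1$ is allowed for all $E$-invariant distances.
\item As in \cite{M1}, the gradient estimates are dual to the Wasserstein bounds. We use Kuwada's theorem \cite[Theorem 2.2]{Kuwada}: for a Markov kernel $P$ on a Polish geodesic space, $K>0$ and conjugate exponents $p,q\in[1,\infty]$, one has $\W_p(\nu P,\mu P)\le K\W_p(\nu,\mu)$ for all $\nu,\mu$ if and only if $|\na Pf|\le K(P|\na f|^q)^{1/q}$ for all bounded Lipschitz $f$.
\end{itemize}

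The proof rests on three lemmas. In view of Section~\ref{sec:adapted}, we work with time-dependent costs. A family $(c_t)_{t\in[0,T]}$ of symmetric l.s.c.\ functions $\R^d\times\R^d\to[0,\infty]$ is called \emph{$p$-monotone} if it is jointly l.s.c.\ on $[0,T)\times\R^d\times\R^d$ and
\begin{equation}\label{eq:monotone}
\forall x,y\in\R^d,\ 0\le s<t\le T,\qquad \W_{c_t,p}(\delta_xP_{t-s},\delta_yP_{t-s})\le c_s(x,y)\,.
\end{equation}
The basic example is $c_t=e^{\rho t}D$ when $\W_{D,p}$ is contracted at rate $\rho$.

Our assumptions are stable under linear changes of variables. In the lemmas we may thus suppose that $W=\Sigma B$ is a standard Brownian motion of $E$. By the gluing lemma \cite[Chapter 1]{Villani}, every coupling of $\delta_xP_t$ and $\delta_yP_t$ is the law of $(\ph^W_t(x),\ph^{W'}_t(y))$ for some coupling $(W,W')$ of two such Brownian motions.

The first lemma says that if one point is moved along $E$, the other can follow with a displacement that is no longer.

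\begin{lem}\label{lem:move}
Let $(c_t)_{t\in[0,T]}$ be $\infty$-monotone and $s<T$. Then $c=c_s$ satisfies
\begin{equation}\label{eq:move}
\forall x,y\in\R^d,\ \forall h\in E,\ \exists h'\in E,\qquad|h'|\le|h|\quad\text{and}\quad c(x+h,y+h')\le c(x,y)\,.
\end{equation}
\end{lem}

\begin{proof}
Fix $\eps>0$. For small $t>0$, take a coupling $(W,W')$ such that, almost surely, $c_{s+t}(\ph^W_t(x),\ph^{W'}_t(y))\le c_s(x,y)$. By the Cameron--Martin formula and the symmetry of $W$,
\[\PP\Big(\sup_{u\le t}\big|W_u-\tfrac ut h\big|\le\eps\Big)\ \ge\ e^{-|h|^2/(2t)}\,\PP\Big(\sup_{u\le t}|W_u|\le\eps\Big)\ \ge\ \frac12e^{-|h|^2/(2t)}\]
for $t$ small. By Lévy's maximal inequality, as $t\to0$,
\[\PP\Big(\sup_{u\le t}|W'_u|>|h|+\eps\Big)\ \le\ 2\,\PP\big(|W'_t|>|h|+\eps\big)\ =\ o\big(e^{-|h|^2/(2t)}\big)\,.\]
So, with positive probability, the first event occurs and the second does not. For such an outcome both driving paths are bounded by $|h|+\eps$. Therefore $\ph^W_t(x)=x+W_t+O(t)$ and $\ph^{W'}_t(y)=y+W'_t+O(t)$, with $|W_t-h|\le\eps$ and $|W'_t|\le|h|+\eps$. Let $t\to0$ and then $\eps\to0$ along subsequences, and use the lower semicontinuity of $c$.
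\end{proof}

We would like to take $h'=h$ in \eqref{eq:move}. The next lemma achieves this approximately along fine chains. Three long moves allow us to make the error on a link almost non-positive in a direction of our choice. We then choose, at each link, the direction of the error accumulated so far, as in Blackwell's approachability theorem \cite{Blackwell}.

\begin{lem}\label{lem:chain}
Let $c:\R^d\times\R^d\to[0,\infty]$ be symmetric and satisfy \eqref{eq:move}, as well as \eqref{eq:growth} with $c$ in place of $D$. For $R\ge1$ and $\eps\in(0,1)$ there is $r>0$, depending only on $R,\eps,\omega$, with the following property. Let $z_0,\dots,z_N\in\R^d$, $h\in E$ and $\ell_j=c(z_{j-1},z_j)$ satisfy
\[\max_j|z_j|\le R\,,\qquad|h|\le R\,,\qquad\sum_j\ell_j\le R\,,\qquad\max_j\ell_j\le r\,.\]
Then there are $z'_0,\dots,z'_N$ with $z'_0=z_0+h$, $|z'_N-z_N-h|\le\eps$ and $c(z'_{j-1},z'_j)\le\ell_j$ for all $j$.
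\end{lem}

\begin{proof}
We may assume $E\ne\{0\}$. Choose $s\ge3R$ such that $\Omega:=\omega(2s)$ satisfies $16R^2\Omega/s\le\eps^2/2$. Then choose $r\le1$ with $\Omega r\le1$ and $4R\Omega^2r\le\eps^2/2$.

\medskip
\noindent\textbf{Step 1: one link.} Let $|x|\le R$, $\ell=c(x,y)\le r$ and $k=y-x$. Let $x'\in x+E$ with $|x'-x|\le2R$, and let $u\in E$ be a unit vector. We claim that there is $\delta\in E$ with
\begin{equation}\label{eq:link}
c(x',x'+k+\delta)\le\ell\,,\qquad|\delta|\le2\Omega\ell\,,\qquad u\cdot\delta\le8R\Omega\ell/s\,.
\end{equation}
We apply \eqref{eq:move} three times. This produces pairs $(x_i,y_i)\in(x+E)\times(y+E)$ of cost at most $\ell$, and we write $k_i=y_i-x_i$. Each time, we use that $|h'|\le|h|$ implies $h\cdot(h'-h)\le0$.
\begin{itemize}
\item Move $x$ by $su$. Then $u\cdot(k_1-k)\le0$.
\item Move $y_1$ by $-2su$, which is possible since $c$ is symmetric. Then $u\cdot(k_2-k_1)\le0$ and $x_2=x-su+k_1-k_2$.
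\item Move $x_2$ to $x'$. The displacement is $su+g$ with $g=x'-x+k_2-k_1$, so that $(su+g)\cdot(k_3-k_2)\le0$.
\end{itemize}
Apply \eqref{eq:growth} successively at $x$, $x_1=x+su$, $y_2=x-su+k_1$ and $x'$. These points have norm at most $2s$, so $k,k_1,k_2,k_3$ have norm at most $\Omega\ell\le1$. In particular $|g|\le4R$. For $\delta=k_3-k$ we obtain
\[u\cdot\delta\ \le\ u\cdot(k_3-k_2)\ \le\ \frac{|g|\,|k_3-k_2|}{s}\ \le\ \frac{8R\Omega\ell}{s}\,,\]
which proves \eqref{eq:link}.

\medskip
\noindent\textbf{Step 2: the chain.} We construct $z'_j=z_j+h+\Delta_j$ by induction, with $\Delta_0=0$, $\Delta_j\in E$ and
\begin{equation}\label{eq:deviation}
|\Delta_j|^2\le\frac{\eps^2}{R}\sum_{i\le j}\ell_i\,.
\end{equation}
Given $\Delta_{j-1}$, which has norm at most $1$, take a unit vector $u\in E$ with $\Delta_{j-1}=|\Delta_{j-1}|u$. Apply Step 1 to $(x,y,x')=(z_{j-1},z_j,z'_{j-1})$ and set $\Delta_j=\Delta_{j-1}+\delta$. Then $c(z'_{j-1},z'_j)\le\ell_j$ and
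\[|\Delta_j|^2-|\Delta_{j-1}|^2\ \le\ \Big(\frac{16R\Omega}{s}+4\Omega^2r\Big)\ell_j\ \le\ \frac{\eps^2}{R}\ell_j\,.\]
Hence \eqref{eq:deviation} holds for all $j$, and $|\Delta_N|\le\eps$.
\end{proof}

The third lemma passes from an arbitrary coupling to the parallel one. We cut a geodesic into $N$ links and couple the two ends of each link, independently from one link to another. Invariance allows us to translate the links so that they stay joined. The differences between the noises then average out as $N\to\infty$.

\begin{lem}\label{lem:average}
Let $D$ satisfy Assumption~\ref{assu:D} and let $p\in(1,\infty]$. Let $(c_t)_{t\in[0,T]}$ be $p$-monotone, with every $c_t$ $E$-invariant. Suppose that, for some $K,\kappa>0$,
\[c_0\le D\,,\qquad c_T\ge D/K\,,\qquad c_t\ge\kappa D\quad\text{for all }t\in[0,T]\,.\]
Then $D(\ph^w_T(x),\ph^w_T(y))\le KD(x,y)$ for all $x,y\in\R^d$ and all controls $w$.
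\end{lem}

\begin{proof}
Decreasing $p$ if needed, assume $p\le2$, and fix $\alpha\in(1,p)$. Let $\ell=D(x,y)$ and take $z_0=x,z_1,\dots,z_N=y$ with $D(z_{j-1},z_j)=\ell/N$.

\medskip
\noindent\textbf{Step 1: a chain of coupled links.} We claim that there are continuous $E$-valued martingales $m^1,\dots,m^N$ on $[0,T]$, for a common filtration, which start at $0$, have zero cross brackets, and are such that
\begin{equation}\label{eq:nodes}
w^j=w+m^1+\dots+m^j\,,\qquad\zeta^j_t=\ph^{w^j}_t(z_j)\qquad(0\le j\le N)
\end{equation}
satisfy
\begin{equation}\label{eq:links}
\EE\,D(\zeta^{j-1}_T,\zeta^j_T)\le\frac{K\ell}N\,,\qquad\Big\|\sup_{t\le T}D(\zeta^{j-1}_t,\zeta^j_t)\Big\|_{L^\alpha}\le\frac{A\ell}N\,.
\end{equation}
Here $A$ depends only on $p,\alpha,\kappa$.

Let $\tau=T/n$. We define random pairs $(X^j_k,Y^j_k)_{0\le k\le n}$, starting from $(z_{j-1},z_j)$. Given everything up to step $k$, draw, independently for the different $j$, a coupling $(W^j,\widetilde W^j)$ of two Brownian motions on $[0,\tau]$ such that, conditionally,
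\[\big\|c_{(k+1)\tau}\big(\ph^{W^j}_\tau(X^j_k),\ph^{\widetilde W^j}_\tau(Y^j_k)\big)\big\|_{L^p}\ \le\ c_{k\tau}(X^j_k,Y^j_k)\,.\]
The coupling can be selected measurably. Indeed, the couplings of two Wiener measures form a compact metric space, and the inequality is a closed condition on the coupling, the two starting points and the value of the right hand side. Set $\eta^j_k=\widetilde W^j_\tau-W^j_\tau$. We obtain $(X^j_{k+1},Y^j_{k+1})$ by translating both $\ph^{W^j}_\tau(X^j_k)$ and $\ph^{\widetilde W^j}_\tau(Y^j_k)$ by
\[w_{(k+1)\tau}-w_{k\tau}+\sum_{i<j}\eta^i_k-W^j_\tau\ \in\ E\,.\]
By invariance, $c_{k\tau}(X^j_k,Y^j_k)^p$ is a non-negative supermartingale in $k$, with initial value at most $(\ell/N)^p$. Jensen's inequality and the maximal inequality give
\begin{equation}\label{eq:discrete}
\EE\,D(X^j_n,Y^j_n)\le\frac{K\ell}N\,,\qquad\Big\|\max_kD(X^j_k,Y^j_k)\Big\|_{L^\alpha}\le\frac{A\ell}N\,,
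\end{equation}
where the second bound uses $\alpha<p$.

Let $m^{j,n}$ be the linear interpolation of the partial sums of $(\eta^j_k)_k$, and define $w^{j,n}$ and $\zeta^{j,n}$ from these processes as in \eqref{eq:nodes}. Conditionally on the past, the $\eta^j_k$ are centred, independent in $j$, and have fourth moments $O(\tau^2)$. By Burkholder's inequality, $\EE|m^{j,n}_t-m^{j,n}_s|^4\le C|t-s|^2$. Hence $(m^{j,n})_{j\le N}$ converges in law along a subsequence as $n\to\infty$. The processes $m^{j,n}$, and $m^{i,n}\otimes m^{j,n}$ for $i\ne j$, are martingales at the grid times and are bounded in $L^2$. So the limits $m^j$ are continuous martingales for their joint filtration, with zero cross brackets.

By construction,
\[X^j_{k+1}=X^j_k+\tau b(X^j_k)+w^{j-1,n}_{(k+1)\tau}-w^{j-1,n}_{k\tau}+e_k\,,\qquad|e_k|\le C\tau\Big(\tau(1+|X^j_k|)+\sup_{[0,\tau]}|W^j|\Big)\,.\]
The same holds for $Y^j$, with $w^{j,n}$ and $\widetilde W^j$. These are Euler schemes with tight driving paths, and the terms $\tau\sup|W^j|$ sum over the $n$ steps to $O(\sqrt\tau)$ in $L^1$. By the discrete Gronwall lemma,
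\[\max_k\big(|X^j_k-\zeta^{j-1,n}_{k\tau}|+|Y^j_k-\zeta^{j,n}_{k\tau}|\big)\longrightarrow0\]
in probability. Using \eqref{eq:gr1}, the continuity of $D$ and Fatou's lemma, we deduce \eqref{eq:links} from \eqref{eq:discrete}.

\medskip
\noindent\textbf{Step 2: the limit $N\to\infty$.} Let $R>\ell$ and
\[\sigma=T\wedge\inf\Big\{t:\ \sum_jD(\zeta^{j-1}_t,\zeta^j_t)\ge R\Big\}\,.\]
By \eqref{eq:links}, $\PP(\sigma<T)\le A\ell/R$. Up to time $\sigma$, all the $\zeta^j$ are within $D$-distance $R$ of the deterministic path $\zeta^0=\ph^w(x)$. They thus stay in a compact set independent of $N$, on which the Euclidean distance is bounded by a multiple of $D$. Since
\[m^j_t=(\zeta^j_t-\zeta^{j-1}_t)-(z_j-z_{j-1})-\int_0^t\big(b(\zeta^j_s)-b(\zeta^{j-1}_s)\big)\dd s\,,\]
we get $\|\sup_{t\le\sigma}|m^j_t|\|_{L^\alpha}\le C_R/N$, with $C_R$ independent of $N$ and $j$. We apply the Burkholder--Davis--Gundy inequalities in both directions, using that the cross brackets vanish and that $\alpha\le2$:
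\[\EE\sup_{t\le\sigma}\Big|\sum_jm^j_t\Big|^\alpha\ \le\ C\,\EE\Big(\sum_j\langle m^j\rangle_\sigma\Big)^{\alpha/2}\ \le\ C\sum_j\EE\langle m^j\rangle_\sigma^{\alpha/2}\ \le\ C'_RN^{1-\alpha}\,.\]
As $\alpha>1$ and $R$ is arbitrary, $w^N\to w$ uniformly on $[0,T]$ in probability. By \eqref{eq:gr1}, $\zeta^N_T\to\ph^w_T(y)$ in probability. Finally $\EE\,D(\ph^w_T(x),\zeta^N_T)\le K\ell$ by \eqref{eq:links} and the triangle inequality, and Fatou's lemma concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Kuwada's theorem on $(\R^d,D)$ gives $(iii)\Leftrightarrow(v)$ and $(iv)\Leftrightarrow(vi)$. We prove the cycle $(i)\Rightarrow(ii)\Rightarrow(iii)\Rightarrow(iv)\Rightarrow(i)$, and then the last assertion.

\medskip
\noindent\textbf{Implication $(i)\Rightarrow(ii)$.} If $w$ is a step function, $\ph^w_t$ is a composition of translations along $E$ and of maps $\ph^0_s$ of total duration $t$. Hence
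\begin{equation}\label{eq:allcontrols}
D(\ph^w_t(x),\ph^w_t(y))\le e^{-\rho t}D(x,y)\,.
\end{equation}
By \eqref{eq:gr1} this extends to all controls, in particular to $w=\Sigma B$.

\medskip
\noindent\textbf{Implication $(ii)\Rightarrow(iii)$.} Start the parallel coupling from an optimal coupling of $\nu$ and $\mu$, independent of $B$.

\medskip
\noindent\textbf{Implication $(iii)\Rightarrow(iv)$.} Between Dirac masses, the $\W_{D,p}$ bound follows from $\W_{D,p}\le\W_{D,\infty}$. The general case follows by conditioning on the initial pair. It remains to prove invariance. The family $c_t=e^{\rho t}D$ is $\infty$-monotone, so $D$ satisfies \eqref{eq:move} by Lemma~\ref{lem:move}. Fix $x,y\in\R^d$ and $h\in E$, and apply Lemma~\ref{lem:chain} to a fine subdivision of a geodesic from $x$ to $y$. For every $\eps\in(0,1)$ we get a point $y'$ with $|y'-y-h|\le\eps$ and $D(x+h,y')\le D(x,y)$. By continuity, $D(x+h,y+h)\le D(x,y)$. Using $-h$ gives equality.

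\medskip
\noindent\textbf{Implication $(iv)\Rightarrow(i)$.} For $p>1$, apply Lemma~\ref{lem:average} with $c_t=e^{\rho t}D$, $K=e^{-\rho T}$ and $w=0$. Suppose now that $p=1$ and that $D$ is a norm $\|\cdot\|$. The mean of $\delta_xP_t$ is $\ph^0_t(x)+o(t)$, so Jensen's inequality yields
\[\|\ph^0_t(x)-\ph^0_t(y)\|\le(1-\rho t)\|x-y\|+o(t)\,.\]
By the flow property, the continuous function $t\mapsto e^{\rho t}\|\ph^0_t(x)-\ph^0_t(y)\|$ has a non-positive upper right derivative everywhere. It is therefore non-increasing.

\medskip
\noindent\textbf{The controllable case.} For $k\in\R^d$ there are times $t_n\to0$ and controls $w_n$ with $\ph^{w_n}_{t_n}(0)\to k$. By \eqref{eq:gr2}, $\ph^{w_n}_{t_n}(x)\to x+k$ for every $x$. Then \eqref{eq:allcontrols} gives $D(x+k,y+k)\le D(x,y)$ for all $k$. Thus $D(x,y)=F(y-x)$, with $F$ continuous, even and subadditive.

To check homogeneity, use a geodesic to write $k=k_1+\dots+k_N$ with $F(k_j)=F(k)/N$. By \eqref{eq:growth}, $\max_j|k_j|=O(1/N)$. Let $\xi_j$ be independent Bernoulli variables of parameter $\theta\in[0,1]$. Then $\sum_j\xi_jk_j\to\theta k$ in $L^2$, while $\EE F(\sum_j\xi_jk_j)\le\theta F(k)$. So $F(\theta k)\le\theta F(k)$. Since $F(k)\le F(\theta k)+F((1-\theta)k)$, equality holds, and $F$ is a norm.
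\end{proof}

\subsection{Co-adapted couplings and prefactors}\label{sec:adapted}

A \emph{co-adapted coupling} is a continuous process $(Z,Z')$, adapted to a filtration $(\mathcal F_t)$, such that for $s\le t$ the conditional laws of $Z_t$ and $Z'_t$ given $\mathcal F_s$ are $\delta_{Z_s}P_{t-s}$ and $\delta_{Z'_s}P_{t-s}$. This includes parallel and reflection couplings, and all their combinations depending on the past.

\begin{thm}\label{thm:optimal}
Under Assumption~\ref{assu:b}, let $\|\cdot\|$ be a norm and $T,K>0$. Suppose that from every $(x,y)$ there is a co-adapted coupling with $\|Z_T-Z'_T\|\le K\|x-y\|$ almost surely. Then
\begin{equation}\label{eq:Klip}
\|\ph^w_T(x)-\ph^w_T(y)\|\le K\|x-y\|\qquad\text{for all $x,y\in\R^d$ and all controls $w$.}
\end{equation}
In particular, the parallel coupling satisfies the same bound.
\end{thm}

\begin{cor}\label{cor:prefactor}
Under Assumption~\ref{assu:b}, for $C\ge1$ and $\rho\in\R$, the following are equivalent.
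\begin{enumerate}[label=(\alph*)]
\item For all $x,y\in\R^d$ and $t>0$, some co-adapted coupling from $(x,y)$ satisfies $|Z_t-Z'_t|\le Ce^{-\rho t}|x-y|$ almost surely.
\item For all $x,y\in\R^d$, the parallel coupling almost surely satisfies this bound at all times.
\item There is a distance $D$, not necessarily a length distance, such that $|x-y|\le D(x,y)\le C|x-y|$ and $P_t$ contracts $\W_{D,\infty}$ by the factor $e^{-\rho t}$ for all $t\ge0$.
\end{enumerate}
If the process is controllable, they are equivalent to
\begin{enumerate}[label=(\alph*),start=4]
\item The flow of $b$ contracts at rate $\rho$ some norm with $|\cdot|\le\|\cdot\|\le C|\cdot|$.
\end{enumerate}
If $b$ is $\mathcal C^1$, then (d) holds if and only if, for all $k\ge1$, $z_i\in\R^d$ and $t_i\ge0$,
\begin{equation}\label{eq:products}
\big|e^{t_kJ_b(z_k)}\cdots e^{t_1J_b(z_1)}\big|\le Ce^{-\rho(t_1+\dots+t_k)}\,.
\end{equation}
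\end{cor}

\noindent\textbf{Remarks:}
\begin{itemize}
\item For a controllable process with $\mathcal C^1$ drift, the best rate of almost sure contraction over all co-adapted couplings thus depends only on the set of matrices $J_b(z)$. It is given by their continuous-time joint spectral radius. For instance, if $b=-\na U$, then (a) forces $\na^2U\ge\rho I_d$, whatever $C$.
\item Let $K_p(T)$ be the best constant in the hypothesis of Theorem~\ref{thm:optimal} when the almost sure bound is replaced by an $L^p$ bound. The laws of the co-adapted couplings from a given pair form a weakly compact set, so $K_p(T)\to K_\infty(T)$ as $p\to\infty$. By Theorem~\ref{thm:optimal}, this limit is $\sup_w\mathrm{Lip}(\ph^w_T)$. A lower bound of this kind was obtained for the parallel coupling alone in \cite[Proposition 5]{M3}.
\item When $C>1$, the corollary makes no claim about couplings that are not co-adapted.
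\end{itemize}

Both statements follow from the next lemma.

\begin{lem}\label{lem:relax}
Let $(c_t)_{t\in[0,T]}$ be $\infty$-monotone, with $c_0(x,y)\le\|x-y\|$ and $c_T(x,y)=\|x-y\|/K$. Then \eqref{eq:Klip} holds.
\end{lem}

\begin{proof}
By \eqref{eq:gr2} there is $\tau>0$ such that, for $u\le\tau$, the means of $\delta_xP_u$ and $\delta_yP_u$ are at $\|\cdot\|$-distance at least $\|x-y\|/2$. So if $c_t(x,y)\ge a\|x-y\|$ for all $x,y$, then \eqref{eq:monotone} and Jensen's inequality give $c_s(x,y)\ge a\|x-y\|/2$ whenever $0<t-s\le\tau$. Going backwards from $T$, we find $\kappa>0$ such that
\begin{equation}\label{eq:lower}
c_t(x,y)\ge\kappa\|x-y\|\qquad\text{for all }t\in[0,T]\text{ and }x,y\in\R^d\,.
\end{equation}

We now relax $c$ along fine chains. Set $\bar c_T=c_T$. For $t<T$, let $\bar c_t(x,y)$ be the infimum of the numbers $\ell$ for which there are times $t_n\to t$ and chains $z^n_0,\dots,z^n_{N_n}$ with
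\[z^n_0\to x\,,\quad z^n_{N_n}\to y\,,\quad\max_jc_{t_n}(z^n_{j-1},z^n_j)\to0\,,\quad\limsup_n\sum_jc_{t_n}(z^n_{j-1},z^n_j)\le\ell\,.\]
By a diagonal argument, the infimum is attained when finite, and $\bar c$ is l.s.c.\ on $[0,T)\times\R^d\times\R^d$. It is symmetric and satisfies \eqref{eq:lower}. Subdividing a segment shows that $\bar c_0(x,y)\le\|x-y\|$.

The family $\bar c$ is $\infty$-monotone. Indeed, let $s<t\le T$, and take times $s_n\to s$ and chains that realise $\bar c_s(x,y)<\infty$. Glue the couplings given by \eqref{eq:monotone} for the successive links. This gives random chains $(Z^n_j)_j$, where $Z^n_j$ has law $\delta_{z^n_j}P_{t-s_n}$ and, almost surely,
\[c_t(Z^n_{j-1},Z^n_j)\le c_{s_n}(z^n_{j-1},z^n_j)\,.\]
Along a subsequence, the law of $(Z^n_0,Z^n_{N_n})$ converges to a coupling $\pi$ of $\delta_xP_{t-s}$ and $\delta_yP_{t-s}$. Every point of the support of $\pi$ is a limit of endpoints of chains satisfying these bounds. Hence $\bar c_t\le\bar c_s(x,y)$ on this support, by the definition of $\bar c_t$ if $t<T$ and by the triangle inequality if $t=T$.

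Every $\bar c_t$ is $E$-invariant. This is clear for $t=T$. For $t<T$ and $n$ large, the costs $c_{t_n}$ satisfy \eqref{eq:move} by Lemma~\ref{lem:move}. By \eqref{eq:lower}, they satisfy \eqref{eq:growth} with a common constant $\omega$, and the chains realising a finite $\bar c_t(x,y)$ stay in a fixed ball. Lemma~\ref{lem:chain}, applied with $\eps=\eps_n\to0$ slowly enough, gives $\bar c_t(x+h,y+h)\le\bar c_t(x,y)$ for all $h\in E$, hence equality.

We conclude by Lemma~\ref{lem:average}, applied to $\bar c$ and $D(x,y)=\|x-y\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Consider the given couplings together with those obtained by exchanging $Z$ and $Z'$. Let $S_0$ be the set of $(t,x,y,r)$, with $t<T$, such that $(x,y)$ is in the support of $(Z_t,Z'_t)$ for one of these couplings with $\|Z_0-Z'_0\|\le r$. Let $S$ be its closure. Set
\[c_t(x,y)=\inf\{r:\ (t,x,y,r)\in S\}\quad(t<T)\,,\qquad c_T(x,y)=\|x-y\|/K\,.\]
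This family has the required symmetry and semicontinuity, and $c_0(x,y)\le\|x-y\|$.

Let $s<t\le T$, and take one of the couplings, with $\|Z_0-Z'_0\|\le r$. For almost every value $(x,y)$ of $(Z_s,Z'_s)$, the conditional law of $(Z_t,Z'_t)$ is a coupling of $\delta_xP_{t-s}$ and $\delta_yP_{t-s}$ carried by $\{c_t\le r\}$. So
\[\W_{c_t,\infty}(\delta_xP_{t-s},\delta_yP_{t-s})\le r\]
for $(s,x,y,r)$ in a dense subset of $S\cap\{s<t\}$. The inequality passes to the limit, because $c_t$ is l.s.c.\ and $(u,x)\mapsto\delta_xP_u$ is weakly continuous. Thus $c$ is $\infty$-monotone, and Lemma~\ref{lem:relax} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prefactor}]
Clearly (b) implies (a), and the converse is Theorem~\ref{thm:optimal}. If (c) holds, Lemma~\ref{lem:relax} with $c_t=e^{\rho t}D/C$ for $t<T$ and $K=Ce^{-\rho T}$ gives (b).

Assume (b). By \eqref{eq:gr1} and the full support of the Wiener measure, the bound holds for all controls. Then
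\[D_0(x,y)=\sup_{t\ge0,\ w\text{ control}}e^{\rho t}|\ph^w_t(x)-\ph^w_t(y)|\]
is a distance between $|x-y|$ and $C|x-y|$. It satisfies \eqref{eq:allcontrols}, by concatenation of controls. The length distance $D$ induced by $D_0$ inherits both properties, which gives (c). In the controllable case $D$ is a norm by Theorem~\ref{thm:main}, which gives (d). Conversely (d) implies (c) by the same theorem.

The last equivalence is classical \cite{RotaStrang,Soderlind}. Under (d), differentiating the flow gives $\|I_d+tJ_b(z)\|\le1-\rho t+o(t)$ in operator norm. Hence $\|e^{tJ_b(z)}\|\le e^{-\rho t}$, and \eqref{eq:products} follows. Under \eqref{eq:products}, define $\|v\|$ as the supremum of $e^{\rho(t_1+\dots+t_k)}|e^{t_kJ_b(z_k)}\cdots e^{t_1J_b(z_1)}v|$ over all products. The Jacobian matrix of $\ph^0_t$ is a limit of such products of total duration $t$, so this norm satisfies (d).
\end{proof}

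\subsection{Discussion on two examples}\label{sec:examples}

\noindent\textbf{The growth condition is sharp.} Let $d=2$, $b=0$ and $\Sigma=I_2$. Write $R_\theta$ for the rotation of angle $\theta$ and set
\[D(x,y)=\min_{\theta\in\R}\big(|\theta|+|R_\theta x-y|\big)\,.\]
This is a continuous distance. It is a length distance, as one sees by following an arc of circle and then a segment. It satisfies \eqref{eq:growth} with $\omega(s)=1+s$. For a minimising $\theta$, the coupling $Z_t=x+B_t$, $Z'_t=y+R_\theta B_t$ keeps $R_\theta Z_t-Z'_t$ constant, so that $D(Z_t,Z'_t)\le D(x,y)$. Thus $(iii)$ holds with $\rho=0$. However $D(-x,x)\le\pi$ while $D(0,2x)=2|x|$. So $D$ is not translation invariant, and both $(i)$ and $(ii)$ fail.

\medskip
\noindent\textbf{A finite $p$ does not force invariance.} Let $d=1$ and $\dd Z_t=-Z_t\dd t+\dd B_t$, with generator $\mathcal L$. Let $D(x,y)=|\int_x^yg|$, where $g=1+\eps\chi$ and $\chi\ge0$ is a non-zero smooth function with compact support. Given $p<\infty$, we have $\mathcal L(g^p)\le pg^p/2$ for $\eps>0$ small enough. Writing $Z^z$ for the solution started at $z$, this gives $\|g(Z^z_t)\|_{L^p}\le e^{t/2}g(z)$. For $x<y$, by Minkowski's inequality,
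\[\|D(Z^x_t,Z^y_t)\|_{L^p}\ =\ e^{-t}\Big\|\int_x^yg(Z^z_t)\dd z\Big\|_{L^p}\ \le\ e^{-t/2}D(x,y)\,.\]
So $\W_{D,p}$ is contracted at rate $1/2$. Since $D$ is not translation invariant, Theorem~\ref{thm:main} shows that $(iii)$ fails for every $\rho\in\R$.

\section{Application to the kinetic Langevin diffusion}\label{sec:langevin}

Let $U\in\mathcal C^2(\R^n)$ have a bounded Hessian. We say that \eqref{eq:langevin} \emph{contracts almost surely} if the conditions (a)--(c) of Corollary~\ref{cor:prefactor} hold for some $C\ge1$ and $\rho>0$. Fix $0<\lambda<\Lambda$ and, for $g\in[0,2\sqrt\Lambda)$, set
\[\Theta(g)=\int_0^\infty\Big(\frac s{s^2+gs+\lambda}-\frac s{s^2-gs+\Lambda}\Big)\dd s\,.\]
This function decreases continuously and strictly from $\frac12\ln(\Lambda/\lambda)$ to $-\infty$. Let $\gamma_*$ be its zero.

\begin{prop}\label{prop:langevin}
Let $\gamma>0$.
\begin{enumerate}
\item If $n=1$, $\inf U''=\lambda$ and $\sup U''=\Lambda$, then \eqref{eq:langevin} contracts almost surely if and only if $\gamma>\gamma_*$. Moreover $\gamma_*<\sqrt\Lambda-\sqrt\lambda$.
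\item If $n\ge2$, then \eqref{eq:langevin} contracts almost surely for all smooth $U$ with $\lambda I_n\le\na^2U\le\Lambda I_n$ if and only if $\gamma>\sqrt\Lambda-\sqrt\lambda$.
\end{enumerate}
\end{prop}

\noindent\textbf{Remarks:}
\begin{itemize}
\item For $n=1$ and $\gamma_*<\gamma\le\sqrt\Lambda-\sqrt\lambda$, Theorem~\ref{thm:main} applies with some norm and some $\rho>0$, although no Euclidean norm is contracted. For $n\ge2$, neither another equivalent distance nor another co-adapted coupling can lower the threshold of \cite{M1}.
\item Corollary~\ref{cor:prefactor} reduces the question to the stability of a switched linear system. The analysis of such systems by worst-case trajectories is classical in control theory, see \cite{Margaliot}. We include it for completeness.
\end{itemize}

\begin{proof}
Any smooth path of positions is produced by some control, so \eqref{eq:langevin} is controllable. By \eqref{eq:products} and approximation, it contracts almost surely if and only if the solutions of
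\begin{equation}\label{eq:switched}
\ddot u+\gamma\dot u+H(t)u=0
\end{equation}
decay exponentially, uniformly over all piecewise continuous $H$ with values in the closure of $\{\na^2U(x),\ x\in\R^n\}$.

\medskip
\noindent\textbf{The case $n=1$.} Let $H_*(s)=\lambda$ for $s\ge0$ and $H_*(s)=\Lambda$ for $s<0$. For $g\in(0,2\sqrt\Lambda)$, the function $Q_g(s)=s^2+gs+H_*(s)$ is comparable to $1+s^2$. For $u\ne0$ set
\[N_g(u,v)=|u|\exp\int_0^{v/u}\frac{s}{Q_g(s)}\dd s\,.\]
As $v/u\to\pm\infty$, $N_g(u,v)/|v|$ tends to limits $a_\pm>0$ with $a_+/a_-=e^{\Theta(g)}$. Along a non-zero solution of \eqref{eq:switched}, away from the isolated zeros of $u$, the slope $s=\dot u/u$ satisfies $\dot s=-(s^2+\gamma s+H)$. Hence
\begin{equation}\label{eq:dN}
\frac{\dd}{\dd t}\ln N_g(u,\dot u)=-\frac{(\gamma-g)s^2+(H-H_*(s))s}{Q_g(s)}\,,
\end{equation}
where $(H-H_*(s))s\ge0$.

If $\gamma<2\sqrt\Lambda$, consider the solution with the feedback $H=H_*(s)$. Its slope goes from $+\infty$ to $-\infty$ in finite time while $N_\gamma$ stays constant. So $|\dot u|$ is multiplied by $e^{\Theta(\gamma)}$ between consecutive zeros of $u$. For $\gamma\le\gamma_*$ this solution does not decay.

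Let $\gamma>\gamma_*$. The function $N=N_{\gamma_*}$ extends continuously to $u=0$ and is comparable to $|(u,v)|$. By \eqref{eq:dN}, $\frac{\dd}{\dd t}N^2\le-a\dot u^2$ with $a>0$ independent of $H$. Besides,
\[\frac{\dd}{\dd t}(u\dot u)\ \le\ \Big(1+\frac{\gamma^2}{2\lambda}\Big)\dot u^2-\frac\lambda2u^2\,.\]
For $\eps>0$ small, $N^2+\eps u\dot u$ is thus comparable to $u^2+\dot u^2$ and decays exponentially, uniformly in $H$.

Finally, take $\gamma=\sqrt\Lambda-\sqrt\lambda$. The time derivative of $\dot u^2+\gamma u\dot u+\frac12(\lambda+\Lambda)u^2$ is $-\gamma(\dot u-\sqrt\lambda u)^2$ when $H=\lambda$, and $-\gamma(\dot u+\sqrt\Lambda u)^2$ when $H=\Lambda$. Along the feedback solution, $|\dot u|$ therefore strictly decreases from one zero of $u$ to the next. So $\Theta(\gamma)<0$, which means $\gamma_*<\sqrt\Lambda-\sqrt\lambda$.

\medskip
\noindent\textbf{The case $n\ge2$.} Sufficiency is \cite[Proposition 4]{M1}. Assume $\gamma\le\sqrt\Lambda-\sqrt\lambda$. Let $\chi:\R\to[0,1]$ be smooth, supported in $[-1,1]$, with $\chi(0)=1$. Take $U(x)=\Psi(|x|)$, where
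\[\Psi'(0)=0\,,\qquad\Psi''(r)=\lambda+(\Lambda-\lambda)\sum_{k\ge1}\chi(r-4^k)\,.\]
The eigenvalues $\Psi''(r)$ and $\Psi'(r)/r$ of $\na^2U$ lie in $[\lambda,\Lambda]$, and $\Psi'(r)/r\to\lambda$ as $r\to\infty$. So, for every unit vector $\xi$, the matrix $H_\xi=\lambda I_n+(\Lambda-\lambda)\xi\xi^T$ is a limit of Hessians of $U$.

Identify a plane of $\R^n$ with $\mathbb C$, and take $u(t)=e^{i\theta t}$ and $\xi(t)=e^{i\psi}u(t)$. Equation \eqref{eq:switched} with $H(t)=H_{\xi(t)}$ becomes
\[\theta^2-i\gamma\theta\ =\ \lambda+(\Lambda-\lambda)e^{i\psi}\cos\psi\,.\]
As $\psi$ varies, the right hand side describes the circle with diameter $[\lambda,\Lambda]$. The left hand side is on this circle if and only if $(\theta^2-\lambda)(\theta^2-\Lambda)+\gamma^2\theta^2=0$. This polynomial is positive at $\theta=0$, and at $\theta^2=\sqrt{\lambda\Lambda}$ it equals
\[\sqrt{\lambda\Lambda}\,\big(\gamma^2-(\sqrt\Lambda-\sqrt\lambda)^2\big)\ \le\ 0\,.\]
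It thus has a real root. Hence \eqref{eq:switched} has a non-zero periodic solution, and \eqref{eq:langevin} does not contract almost surely.
\end{proof}

\end{document}
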